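\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\epsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\E}{\mathbb{E}}

\title{Rising Matrix Powers for Fast Robust Mean Estimation:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit \emph{robust mean estimation}: recovering the mean of a distribution on $\R^d$ from $n$ samples after an adversary has replaced $\e n$ of them. Dong, Hopkins and Li proved that nearly optimal error is achievable in time $\tO(nd)$, both under bounded covariance and for isotropic sub-Gaussian distributions. We give a short proof of both results, including their dependence on the failure probability. Our algorithm filters, in round $t$, along random vectors multiplied by the $t$-th power of the current shifted covariance. Because the exponent starts at zero, the potential starts at $d$ however large the outliers are, and convergence follows from a one-line induction. The proof needs no regret bound, matrix exponential, preliminary pruning, eigenvalue estimate or stopping rule.
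\end{abstract}

\section{Introduction}

This paper is about the following question: \emph{how little is needed to prove that a high-dimensional mean can be estimated robustly in nearly-linear time?}

\textbf{Robust mean estimation.} We see $n$ points in $\R^d$, drawn independently from a distribution with mean $\mu$ and then altered in $\e n$ places. The first efficient estimators whose error is independent, or nearly independent, of $d$ appeared in \cite{DKK16,LRV16}. Dong, Hopkins and Li \cite{DHL19} reached running time $\tO(nd)$, with no polynomial dependence on $1/\e$. They gave two algorithms based on matrix multiplicative weights, one for bounded covariance and one for sub-Gaussian data. \emph{We prove their theorem with one algorithm, whose analysis consists of four short lemmas and an induction.} The only results used without proof are standard concentration and covering bounds. We do not address the experiments of \cite{DHL19}.

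\subsection{What makes a fast filter hard to analyze?}

A filter lowers the weights of points with large projections until no direction has excessive variance. A fast filter must overcome three difficulties.

\emph{There may be many bad directions.} Treating them one at a time can take $d$ rounds. Each round must make progress on all large eigenvalues together.

\emph{Outliers may be arbitrarily far away.} If a round shrinks a potential by a constant factor, the number of rounds depends on the size of the outliers. The usual remedy is a separate pruning algorithm.

\emph{The center is corrupted too.} Scores measured from the current weighted mean inherit its error, which depends on the current top eigenvalue. One then estimates that eigenvalue to decide when filtering is safe.

\subsection{Filtering with rising powers}
\label{sec:idea}

Let $B_t\succeq0$ be the excess covariance before round $t$. Imagine that for any $U\succeq0$, one round can produce $0\preceq B_{t+1}\preceq B_t$ with $\ip{U,B_{t+1}}\le L\tr U$, where $L$ is the target spectral norm. \emph{Our main observation is that one should take $U=(B_t)^t$.} A known trace inequality (Lemma~\ref{lem:trace}) then gives
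\[
\tr B_{t+1}^{\,t+1}\le\ip{B_t^{\,t},B_{t+1}}\le L\tr B_t^{\,t},
\qquad\text{so}\qquad
\|B_T\|^T\le L^T\tr\Id=L^Td .
\]
Thus $\|B_T\|\le2L$ after $\log_2d$ rounds, whatever $B_0$ is. This removes the first two difficulties together. The actual algorithm uses $U=(B_t)^{2t}$, because a Gaussian vector with this covariance is easy to sample. The telescoping becomes an induction, and $O(\log^2d)$ rounds suffice.

For the third difficulty we filter in one dimension at a time and measure scores from the median. The resulting step is safe in every direction at every moment, so the algorithm can follow a fixed schedule. It is also a single update, with no inner iteration whose length depends on the largest score.

\subsection{Related work}

\textbf{Semidefinite programs and regret bounds.} Cheng, Diakonikolas and Ge \cite{CDG19} obtained time $\tO(nd/\e^6)$ using semidefinite programming, and Depersin and Lecu\'e \cite{DL22} obtained nearly-linear time under bounded covariance. Filters have also been analyzed through regret bounds and mirror descent \cite{HLZ20,ZJS22,ORT26}. The nearly-linear version in \cite{HLZ20} again uses matrix multiplicative weights.

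\textbf{Matrix power potentials.} The simplest earlier proofs we know are also the closest to ours. Diakonikolas, Kane, Kongsgaard, Li and Tian \cite[Section 2.3]{DKKLT22} treat bounded covariance by tracking the trace of a \emph{fixed} power of the covariance, with exponent $\Theta(\log d)$. They use the trace inequality of \cite{JLT20}. Diakonikolas, Kane, Pensia and Pittas \cite[Section 3]{DKPP22} cover both distribution classes by shifting the covariance by a multiple of the identity. A variant uses one random direction per round \cite{DK23,DKPP23}. From these works we take the trace potential, the shift, and filtering along a matrix power applied to random vectors. Their arguments prune the data to bound the initial potential, and then show that the potential decays as long as the top eigenvalue is large. We need neither step: one inequality holds in every round, and the initial potential is $d$. For robust PCA, \cite{DKPP23} doubles the exponent between stages to save time, but starts from exponent $\Theta(\log d)$ on pruned data and runs the decay argument in each stage.

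\textbf{Other ingredients.} Soft downweighting that removes more bad weight than good is standard \cite{Ste18,DHL19}. Scoring by distance from empirical quantiles appears in \cite{DKK20}. Our goodness condition is a form of \emph{stability} \cite{DKP20,DK23}, and Lemma~\ref{lem:geom} is a matrix form of the usual certificate for the mean. The truncation argument for Lemma~\ref{lem:cov} follows \cite{DKK17,DHL19}. To our knowledge, the new ingredients are the exponent rising from zero, with its induction, and the one-step update in Algorithm~\ref{alg:filter}.

\subsection{Robust mean estimation: result and proof overview}

\begin{definition}
A list $X_1,\dots,X_n$ is an \emph{$\e$-corrupted sample} from $D$ if it arises from $n$ independent draws from $D$ by changing at most $\e n$ of them. The changes may depend arbitrarily on all the draws.
\end{definition}

\begin{theorem}[Main theorem of \cite{DHL19}]
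\label{thm:main}
Let $n,d\ge1$ and $0<\e\le1/12$. Let $D$ be a distribution on $\R^d$ with mean $\mu$ and covariance $\Sigma$. In each case below, an algorithm running in time $\tO(nd)$ maps an $\e$-corrupted sample of size $n$ to a vector $\hat\mu$ such that, with probability at least $0.99$,
\[
\|\hat\mu-\mu\|\le
\begin{cases}
O(\sqrt\e)+\tO(\sqrt{d/n}) & \text{if }\Sigma\preceq\Id,\\[2pt]
O\big(\e\sqrt{\log(1/\e)}+\sqrt{d/n}\big) & \text{if $D$ is sub-Gaussian and }\Sigma=\Id .
\end{cases}
\]
\end{theorem}

Some upper bound on $\e$ is necessary; the formal statements in \cite{DHL19} assume that $\e$ is sufficiently small. Section~\ref{sec:prelim} gives our versions of those statements. Section~\ref{sec:alg} analyzes the algorithm under a deterministic condition, and Section~\ref{sec:together} deduces the theorems. Appendix~\ref{app} checks the condition for random samples. It is the only place where the two cases need different arguments.

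\section{Results and preliminaries}
\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\ip{A,B}=\tr(A^\top B)$, and $x_+=\max(x,0)$. The zeroth power of a matrix is $\Id$. The notation $\tO$ hides powers of $\log(2nd)$. Running time counts arithmetic operations, comparisons and draws of standard Gaussians. As in \cite{DHL19}, a distribution with mean $\mu$ and covariance $\Id$ is \emph{sub-Gaussian} if, for each unit vector $u$, the even moments of $\ip{X-\mu,u}$ are at most those of $\cN(0,1)$.

\subsection{Our results}

In both theorems the algorithm receives $\e$, a parameter $\delta\in(0,1)$, and an $\e$-corrupted sample of size $n$ from a distribution $D$ with mean $\mu$.

\begin{theorem}
\label{thm:cov}
Let $0<\e\le1/12$, and let $D$ have covariance at most $\Id$. In time $\tO(nd\log(2/\delta))$ one can compute $\hat\mu$ such that, with probability at least $1-\delta-\min\{e^{-\e n},1/200\}$,
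\[
\|\hat\mu-\mu\|\le O\bigg(\sqrt\e+\sqrt{\frac{d}{n\delta}}+\sqrt{\frac{d(\log d+\log(1/\delta))}{n}}\bigg).
\]
\end{theorem}

\begin{theorem}
\label{thm:sg}
Let $0<\e\le1/6$, and let $D$ be sub-Gaussian with covariance $\Id$. In time $\tO(nd\log(2/\delta))$ one can compute $\hat\mu$ such that, with probability at least $1-\delta$,
\[
\|\hat\mu-\mu\|\le O\bigg(\e\sqrt{\log(1/\e)}+\sqrt{\frac{d+\log(1/\delta)}{n}}\bigg).
\]
\end{theorem}

\subsection{Two tools}

The first tool is \cite[Lemma 7]{JLT20}, which we prove here.

\begin{lemma}
\label{lem:trace}
If $0\preceq B'\preceq B$ and $p\ge0$ is an integer, then $\tr\big((B')^{p+1}\big)\le\ip{B^p,B'}$.
\end{lemma}

\begin{proof}
Write $B'=\sum_j\lambda_ju_ju_j^\top$ in an orthonormal eigenbasis. Jensen's inequality in an eigenbasis of $B$ gives $u_j^\top B^pu_j\ge(u_j^\top Bu_j)^p\ge\lambda_j^p$. Multiply by $\lambda_j$ and sum over $j$.
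\end{proof}

The second is the tail bound behind the Johnson--Lindenstrauss lemma.

\begin{fact}[{\cite[Lemma 1]{LM00}}]
\label{fact:chi}
If $\xi_1,\dots,\xi_k$ are independent $\cN(0,\sigma^2)$ variables, then $\sigma^2/2\le\frac1k\sum_j\xi_j^2\le2\sigma^2$ with probability at least $1-2e^{-k/16}$.
\end{fact}

\section{A rising-power algorithm for robust mean estimation}
\label{sec:alg}

The algorithm needs the clean points to have accurate first and second moments, and little second moment beyond some radius $r$ in each direction.

\begin{definition}
\label{def:good}
Let $\e,r>0$ and put $\rho=\e r^2$. The list $X_1,\dots,X_n$ is \emph{$(\e,r)$-good about $\mu$} if there are vectors $Z_1,\dots,Z_n$ and a partition $[n]=S_g\cup S_b$ with $|S_b|\le\e n$, such that $X_i-\mu=Z_i$ for $i\in S_g$ and every unit vector $u$ satisfies
\begin{equation}
\label{eq:good}
\Big|\frac1n\sum_{i=1}^n\ip{Z_i,u}\Big|\le\e r,\qquad
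\Big|\frac1n\sum_{i=1}^n\ip{Z_i,u}^2-1\Big|\le\rho,\qquad
\frac1n\sum_{i=1}^n\big(\ip{Z_i,u}^2-r^2\big)_+\le\rho .
\end{equation}
\end{definition}

The next two lemmas are proved in Appendix~\ref{app}.

\begin{lemma}
\label{lem:cov}
In the setting of Theorem~\ref{thm:cov}, define $\Lambda$ and $r$ by
\[
\Lambda=6+\frac{200\,d\log_2(2d/\delta)}{\e n},\qquad
\e r=\sqrt{\e\Lambda}+\sqrt{\frac{2d}{n\delta}} .
\]
The sample is $(2\e,r)$-good about $\mu$ with probability at least $1-\delta-\min\{e^{-\e n},1/200\}$.
\end{lemma}

\begin{lemma}
\label{lem:sg}
In the setting of Theorem~\ref{thm:sg}, define $\eta$ and $r$ by
\[
\eta=\sqrt{\frac{d+\ln(2/\delta)}{n}},\qquad
\e r=C\big(\e\sqrt{\ln(1/\e)}+\eta\big),
\]
where $C$ is a large universal constant. The sample is $(\e,r)$-good about $\mu$ with probability at least $1-\delta$.
\end{lemma}

For the rest of this section, fix a list that is $(\e,r)$-good about $\mu$, with $\e\le1/6$. Translating the data translates our output and changes none of the weights, so in the analysis we take $\mu=0$.

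\subsection{The good weights}

Following \cite{DHL19}, call $w\in[0,1/n]^n$ \emph{mostly good} if
\[
\sum_{i\in S_g}\Big(\frac1n-w_i\Big)\le\sum_{i\in S_b}\Big(\frac1n-w_i\Big).
\]
The uniform weights $w_i=1/n$ are mostly good. Put $|w|=\sum_iw_i$ and $\mu(w)=|w|^{-1}\sum_iw_iX_i$, with $\mu(0)=0$. Define
\[
B(w)=\sum_{i=1}^nw_i\big(X_i-\mu(w)\big)\big(X_i-\mu(w)\big)^\top-(1-10\rho)\Id,
\qquad
A(w)=\sum_{i\in S_b}w_iX_iX_i^\top .
\]
The algorithm can multiply a vector by $B(w)$ in time $O(nd)$. The matrix $A(w)$ appears only in the analysis. Both matrices decrease in the PSD order when weights decrease. For $B(w)$ this holds because, for unit $u$,
\[
u^\top B(w)u=\min_{c\in\R}\sum_iw_i\big(\ip{X_i,u}-c\big)^2-(1-10\rho).
\]

\subsection{A geometric lemma}

The observable matrix $B(w)$ is comparable to the second moment $A(w)$ of the outliers, and it controls the error.

\begin{lemma}
\label{lem:geom}
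If $w$ is mostly good, then
\[
0\preceq\tfrac12A(w)\preceq B(w)\preceq A(w)+11\rho\Id
\qquad\text{and}\qquad
\|\mu(w)-\mu\|^2\le9\e\big(6\rho+\|B(w)\|\big).
\]
\end{lemma}

\begin{proof}
Fix a unit vector $u$, and put $z_i=\ip{Z_i,u}$ and $a=u^\top A(w)u$. Let $c_i=1/n-w_i$ on $S_g$ and $c_i=1/n$ on $S_b$. Then $0\le c_i\le1/n$ and $\sum_ic_i\le2\e$. In particular $|w|\ge1-2\e\ge2/3$. The third condition in \eqref{eq:good}, followed by Cauchy--Schwarz, gives
\[
\sum_ic_iz_i^2\le2\e r^2+\rho=3\rho,\qquad
\Big|\sum_ic_iz_i\Big|\le\sqrt{2\e\cdot3\rho}=\sqrt6\,\e r .
\]
Subtract these sums from those in the first two conditions of \eqref{eq:good}:
\[
1-4\rho\le\sum_{i\in S_g}w_iz_i^2\le1+\rho,\qquad
\Big|\sum_{i\in S_g}w_iz_i\Big|\le(1+\sqrt6)\,\e r\le\sqrt{12\e\rho}.
\]
Cauchy--Schwarz also gives $|\sum_{i\in S_b}w_i\ip{X_i,u}|\le\sqrt{\e a}$. Therefore
\begin{equation}
\label{eq:shift}
|w|\ip{\mu(w),u}^2\le\frac{\big(\sqrt{12\e\rho}+\sqrt{\e a}\big)^2}{|w|}\le3\e(12\rho+a)\le6\rho+\frac a2 .
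\end{equation}
It follows that
\[
u^\top B(w)u=\Big(\sum_{i\in S_g}w_iz_i^2-1\Big)+a-|w|\ip{\mu(w),u}^2+10\rho
\]
lies between $a/2$ and $a+11\rho$, which is the first claim. For the second, substitute $a\le2\|B(w)\|$ and $|w|\ge2/3$ into the bound $|w|\ip{\mu(w),u}^2\le3\e(12\rho+a)$ from \eqref{eq:shift}.
\end{proof}

\subsection{The one-dimensional filter}

Given any direction, Algorithm~\ref{alg:filter} makes $A(w)$ small in that direction with one update.

\begin{algorithm}[ht]
\caption{$\textsc{Filter}(w,v)$}
\label{alg:filter}
\begin{algorithmic}[1]
\STATE If $v=0$, return $w$. Let $a_i=\ip{X_i,v}/\|v\|$, and let $m$ be an unweighted median of $a_1,\dots,a_n$.
\STATE Let $\tau_i=\big((a_i-m)^2-6r^2\big)_+$. If $\sum_iw_i\tau_i\le4\rho$, return $w$.
\STATE Find $\theta>0$ with $\sum_iw_i\min(\tau_i,\theta)=4\rho$. Return $w'$, where $w_i'=w_i(1-\tau_i/\theta)_+$.
\end{algorithmic}
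\end{algorithm}

The sum in line 3 is continuous and piecewise linear in $\theta$, and it rises from $0$ to $\sum_iw_i\tau_i>4\rho$. So $\theta$ exists, and sorting the scores and taking prefix sums finds it. One call takes time $O(nd+n\log n)$.

\begin{lemma}
\label{lem:filter}
If $w$ is mostly good and $v\in\R^d$, then $w'=\textsc{Filter}(w,v)$ is mostly good, $w'\le w$, and
\[
v^\top A(w')v\le24\rho\|v\|^2 .
\]
\end{lemma}

\begin{proof}
We may assume $\|v\|=1$. By the third condition in \eqref{eq:good}, at most $\e n$ indices have $\ip{Z_i,v}^2>2r^2$. Hence at least $(1-2\e)n>n/2$ indices have $a_i^2\le2r^2$, and so $m^2\le2r^2$. The inequality $(x+y)^2\le2x^2+2y^2$ now yields
\begin{equation}
\label{eq:scores}
\tau_i\le2(a_i^2-r^2)_+\qquad\text{and}\qquad a_i^2\le2\tau_i+16r^2 .
\end{equation}
The first of these, with \eqref{eq:good}, shows that $\sum_{i\in S_g}w_i\tau_i\le2\rho$.

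Suppose line 3 is reached. Point $i$ loses weight $w_i\min(\tau_i,\theta)/\theta$. The total loss is $4\rho/\theta$, and at most $2\rho/\theta$ of it falls on $S_g$. Thus $w'$ is mostly good. Also $w_i'\tau_i\le w_i\min(\tau_i,\theta)$, since $w_i'=0$ when $\tau_i\ge\theta$.

So $\sum_iw_i'\tau_i\le4\rho$ whether or not line 3 is reached. The second inequality in \eqref{eq:scores} gives $\sum_{i\in S_b}w_i'a_i^2\le8\rho+16\e r^2=24\rho$.
\end{proof}

\subsection{Algorithm description}

Algorithm~\ref{alg:main} is the whole estimator. It never forms a $d\times d$ matrix: each $v_j$ is computed by $t$ matrix-vector products.

\begin{algorithm}[ht]
\caption{$\textsc{RisingPowers}(X_1,\dots,X_n;\e,r,\delta)$}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Let $T=\lceil(\log_2(2d))^2\rceil$, $k=\lceil16\ln(2T(n+d)/\delta)\rceil$, and $w=(1/n,\dots,1/n)$.
\FOR{$t=0,\dots,T-1$}
\STATE Let $B_t=B(w)$. Draw fresh independent $g_1,\dots,g_k\sim\cN(0,\Id)$ and compute all $v_j=(B_t)^tg_j$.
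\STATE For $j=1,\dots,k$ in turn, replace $w$ by $\textsc{Filter}(w,v_j)$.
\ENDFOR
\RETURN $\mu(w)$.
\end{algorithmic}
\end{algorithm}

\subsection{Correctness of \textsc{RisingPowers}}

\begin{theorem}
\label{thm:det}
Let $\e\le1/6$, and let the input be $(\e,r)$-good about $\mu$. With probability at least $1-\delta$, \textsc{RisingPowers} returns a vector within distance $45\e r$ of $\mu$. On every input it runs in time $O(kT(Tnd+n\log n))=\tO(nd\log(2/\delta))$.
\end{theorem}

Let $B_T$ be the final value of $B(w)$. By Lemma~\ref{lem:filter}, the weights only decrease and are always mostly good. With Lemma~\ref{lem:geom}, this gives $B_0\succeq\dots\succeq B_T\succeq0$. All we need to know about a round is the following.

\begin{lemma}
\label{lem:round}
For each $0\le t<T$, with probability at least $1-\delta/T$,
\begin{equation}
\label{eq:round}
\tr B_{t+1}^{\,2t+1}\le107\rho\,\tr B_t^{\,2t}.
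\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:det} given Lemma~\ref{lem:round}]
With probability at least $1-\delta$, inequality \eqref{eq:round} holds for all $t$. Put $Q_t=B_t/(107\rho)$, so that $\tr Q_{t+1}^{2t+1}\le\tr Q_t^{2t}$. For $Q\succeq0$ let $N_p(Q)=(\tr Q^p)^{1/p}$. This is the $\ell_p$ norm of the eigenvalues, so it is nonincreasing in $p$ and at least $\|Q\|$. We claim that
\[
N_{2t}(Q_t)\le d^{1/\sqrt t}\qquad(1\le t\le T).
\]
Round $0$ gives $N_2(Q_1)\le\tr Q_1\le\tr\Id=d$. If the claim holds for some $t<T$, then
\[
N_{2t+2}(Q_{t+1})\le N_{2t+1}(Q_{t+1})\le N_{2t}(Q_t)^{\frac{2t}{2t+1}}\le d^{\frac{2\sqrt t}{2t+1}}\le d^{1/\sqrt{t+1}},
\]
because $2\sqrt{t(t+1)}\le2t+1$. This proves the claim.

Since $\sqrt T\ge\log_2d$, we obtain $\|B_T\|\le214\rho$. Lemma~\ref{lem:geom} bounds the squared error by $9\e\cdot220\rho\le(45\e r)^2$. For the running time, there are $kT$ directions, and each costs $O(Tnd)$ to compute and $O(nd+n\log n)$ to filter.
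\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Condition on the earlier rounds and put $U=B_t^{2t}$. For fixed $y$, the numbers $\ip{y,v_j}$ are independent with law $\cN(0,y^\top Uy)$. Apply Fact~\ref{fact:chi} with $y$ equal to each data point and each coordinate vector. Except with probability $2(n+d)e^{-k/16}\le\delta/T$,
\[
X_i^\top UX_i\le\frac2k\sum_{j=1}^k\ip{X_i,v_j}^2\quad\text{for all }i,
\qquad\text{and}\qquad
\frac1k\sum_{j=1}^k\|v_j\|^2\le2\tr U .
\]
Let $A$ be the value of $A(w)$ at the end of the round. Weights only decrease, so Lemma~\ref{lem:filter} gives $v_j^\top Av_j\le24\rho\|v_j\|^2$ for every $j$. Summing the first inequality over $i\in S_b$, with the weights at the end of the round, we get
\[
\ip{U,A}\le\frac2k\sum_{j=1}^kv_j^\top Av_j\le96\rho\tr U .
\]
Lemmas~\ref{lem:trace} and~\ref{lem:geom} now give
\[
\tr B_{t+1}^{\,2t+1}\le\ip{U,B_{t+1}}\le\ip{U,A}+11\rho\tr U\le107\rho\tr U.\qedhere
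\]
\end{proof}

\section{Putting it all together}
\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
Take $r$ from Lemma~\ref{lem:cov}, with $\delta/2$ in place of $\delta$. Run \textsc{RisingPowers} with parameters $(2\e,r,\delta/2)$. By Theorem~\ref{thm:det} and a union bound, with the stated probability the error is at most
\[
90\e r=O\Big(\sqrt\e+\sqrt{d\log(4d/\delta)/n}+\sqrt{d/(n\delta)}\Big).
\]
The last term absorbs the effect of the constant $4$ in the logarithm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sg}]
Take $r$ from Lemma~\ref{lem:sg}, with $\delta/2$ in place of $\delta$. Run \textsc{RisingPowers} with parameters $(\e,r,\delta/2)$. With probability at least $1-\delta$ the error is at most $45\e r$, which has the stated order.
\end{proof}

Theorem~\ref{thm:main} is the case $\delta=1/200$ of these two theorems.

\appendix

\section{Omitted proofs from Section~\ref{sec:alg}}
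\label{app}

Let $Y_1,\dots,Y_n$ be the samples before corruption, minus $\mu$. Every event below depends only on the $Y_i$, so the conclusions hold for all choices of the adversary.

\subsection{Proof of Lemma~\ref{lem:cov}}

\begin{fact}[{Matrix Chernoff bound \cite[Theorem 5.1.1]{Tro15}}]
\label{fact:chernoff}
Let $W$ be a sum of independent random $d\times d$ PSD matrices, each of norm at most $R$. For $s>\|\E W\|$,
\[
\Pr[\|W\|\ge s]\le d\,\big(e\|\E W\|/s\big)^{s/R}.
\]
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
Put $R=200d/\e$. Let $Z_i=Y_i$ if $\|Y_i\|^2\le R$, and $Z_i=0$ otherwise. Since $\E\|Y_i\|^2\le d$, each point is truncated with probability at most $\e/200$. The number $K$ of truncated points therefore satisfies $\E K\le\e n/200$ and $\E e^{2K}\le(1+e^2\e/200)^n\le e^{\e n}$. Markov's inequality gives $\Pr[K>\e n]\le\min\{1/200,e^{-\e n}\}$. Let $S_b$ consist of the corrupted and the truncated indices. When $K\le\e n$ we have $|S_b|\le2\e n$.

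For unit $u$, Cauchy--Schwarz gives $|\E\ip{Z_i,u}|=|\E\ip{Y_i-Z_i,u}|\le\sqrt\e$. By independence, $\E\|\frac1n\sum_i(Z_i-\E Z_i)\|^2\le d/n$. So with probability at least $1-\delta/2$,
\[
\Big\|\frac1n\sum_iZ_i\Big\|\le\sqrt\e+\sqrt{\frac{2d}{n\delta}}\le\e r .
\]
This gives the first condition in \eqref{eq:good}.

Apply Fact~\ref{fact:chernoff} to $W=\sum_iZ_iZ_i^\top$ with $s=n\Lambda$. As $\E W\preceq n\Id$ and $\Lambda\ge2e$, we have $\|W\|\le n\Lambda$ except with probability $d\,2^{-n\Lambda/R}\le\delta/2$. On this event, the left sides of the other two conditions in \eqref{eq:good} are at most $\Lambda\le2\e r^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sg}}

We use the usual bounds on the empirical mean and covariance. The first is Hoeffding's inequality \cite[Theorem 2.6.3]{Ver18} applied on a net of the sphere. The second is the covariance form of \cite[Theorem 4.6.1]{Ver18}.

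\begin{fact}
\label{fact:sg}
Let $Y_1,\dots,Y_n\in\R^d$ be independent, with mean $0$, covariance $\Id$, and $\E\exp(\ip{Y_i,u}^2/4)\le2$ for all unit $u$. Let $\eta=\sqrt{(d+\ln(2/\delta))/n}$. For a universal constant $C_0$, with probability at least $1-\delta/2$,
\[
\Big\|\frac1n\sum_iY_i\Big\|\le C_0\eta
\qquad\text{and}\qquad
\Big\|\frac1n\sum_iY_iY_i^\top-\Id\Big\|\le C_0\max(\eta,\eta^2).
\]
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:sg}]
Take $Z_i=Y_i$ and $C\ge\max(8,C_0)$. Comparing power series with the Gaussian case gives $\E\exp(\ip{Z_i,u}^2/4)\le\sqrt2$ for unit $u$. We have $\e r\ge C\eta$ and $\rho\ge C^2(\e+\eta^2/\e)\ge C^2\max(\eta,\eta^2)$. So Fact~\ref{fact:sg} gives the first two conditions in \eqref{eq:good} with probability at least $1-\delta/2$.

For the third, consider the convex function $f(u)=\sum_i(\ip{Z_i,u}^2-r^2)_+$ on $\R^d$. Let $V$ be a $1/2$-net of the unit sphere with $|V|\le5^d$ \cite[Corollary 4.2.13]{Ver18}. Every $y$ satisfies $\max_{u\in V}\ip{y,2u}\ge\|y\|$, so the convex hull of $2V$ contains the unit ball. It therefore suffices to show that $f(2u)\le n\rho$ for all $u\in V$.

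Fix $u\in V$ and put $z_i=\ip{Z_i,u}$. Since $r^2\ge64\ln(1/\e)\ge64$,
\[
\E\exp\Big(\frac{(4z_i^2-r^2)_+}{16}\Big)\le1+e^{-r^2/16}\,\E e^{z_i^2/4}\le1+2\e .
\]
Independence and Markov's inequality yield
\[
\Pr[f(2u)>n\rho]\le\exp\Big(2\e n-\frac{n\e r^2}{16}\Big)\le\exp\Big(-\frac{n\rho}{32}\Big)\le e^{-2n\eta^2}\le5^{-d}\cdot\frac\delta2 .
\]
A union bound over $V$ finishes the proof.
\end{proof}

\end{document}
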